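# Augmentation Invariant Manifold Learning with Many Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmentation invariant manifold learning represents a sample by the first $N$ eigenfunctions of a latent manifold of dimension $d_s$. A $k$-nearest neighbor classifier is then trained on $s$ labeled samples. The existing guarantee fixes $N$, and we ask how large $N$ may be. With Euclidean distance, the classifier can pass abruptly from the oracle rate to a constant excess risk. For every nonconstant weighting of the Laplacian, this happens at $N\asymp s/k$. For the Laplace–Beltrami operator, the oracle rate survives up to $N\asymp(s/k)^{(d_s+1)/(d_s-1)}$, and this threshold is attained. Scaling the representation to unit length removes the transition. On every closed manifold, the normalized representation achieves the oracle rate uniformly over all $N$ above the embedding dimension and all bounded diffusion times. We also extend the results for Laplacian eigenmaps to finitely many samples and views, without assuming a spectral gap.

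## 1 Introduction

### 1.1 The Dimension of a Learned Representation

Self-supervised representations are usually learned before the downstream task is known. Their dimension must therefore be chosen without knowing the number of labels or the smoothness of the regression function. A common practice is to keep many coordinates, scale each vector to unit length, and evaluate the result with a $k$-nearest neighbor ($k$-NN) classifier (Wu et al., 2018).

Wang (2022) introduced a model in which this pipeline can be analyzed. Augmentation invariant manifold learning recovers the eigenfunctions of a latent manifold, and $k$-NN on these eigenfunctions converges at a rate governed by the latent dimension. That guarantee concerns one fixed number $N$ of eigenfunctions and one fixed diffusion time. Both depend on unknown geometry, and the constant for Laplacian eigenmaps is exponential in the $N$th eigenvalue.

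Too few eigenfunctions may fail to separate distinct points. Can there also be too many? If so, how many, and does normalization help? This paper answers these questions.

### 1.2 A Manifold Model for Augmented Data

We use the model of Wang (2022). The data lie on $\mathcal M=T(\mathcal N_s\times\mathcal N_v)\subset\mathbb R^D$. Here $\mathcal N_s$ and $\mathcal N_v$ are smooth, closed, connected Riemannian manifolds of dimensions $d_s$ and $d_v$, $d=d_s+d_v$, and $T$ is a smooth isometric embedding. Augmenting $x=T(\phi,\psi)$ redraws $\psi$ and leaves $\phi$ unchanged. Two samples with $n$ views each, $Z=(X_1,\ldots,X_n)$ and $Z'=(X_1',\ldots,X_n')$, are compared through

$$
W(Z,Z')=\frac1{n^2}\sum_{a,b=1}^n\exp\left(-\frac{\|X_a-X'_b\|^2}{t}\right).
$$

Graph Laplacians built from these weights approximate an operator on $\mathcal N_s$ of the form

$$
\mathcal L g=-w^{-1}\operatorname{div}(w\nabla g).
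$$

If $f_s$ is the density of $\phi$ in the unlabeled data, then $w=f_s^2$ for the generalized eigenvector problem of Laplacian eigenmaps. Density-normalized diffusion maps give $w=1$ (Coifman and Lafon, 2006). We allow any smooth $w>0$.

### 1.3 A Peek at the Results

The table gives, up to constants, the largest $N$ for which $k$-NN on Laplacian eigenmaps obeys the same risk bound as $k$-NN on the latent variable $\phi$.

| Distance | Weight $w$ | Largest $N$ | Beyond this value |
|---|---|---|---|
| Euclidean | nonconstant | $s/k$ | inconsistent on every manifold |
| Euclidean | constant, $d_s\ge2$ | $(s/k)^{(d_s+1)/(d_s-1)}$ | inconsistent on some manifolds |
| after normalization | arbitrary | $\infty$ | |

To see where these thresholds come from, let $K(\phi,\phi')$ be the inner product of two representations. Euclidean distance ranks the candidates $\phi'$ by $2K(\phi,\phi')-K(\phi',\phi')$. The first term has a central peak of width $N^{-1/d_s}$, which holds fewer than $k$ labeled points once $N\gg s/k$.

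Outside the peak, the cutoff of the spectrum produces an oscillating tail with a decreasing envelope. The crests of this tail form concentric shells around $\phi$, and they supply enough good neighbors. The Euclidean classifier fails when the variation of the squared norm $K(\phi',\phi')$ exceeds the tail, because short vectors then become neighbors of every test point. Normalization turns this additive disturbance into a bounded factor, which is harmless.

### 1.4 Contributions and Comparisons with Existing Works

1. **A guarantee uniform in the dimension.** Wang (2022) relies on the embedding theorem of Portegies (2016) at a fixed $N$. Eigenfunction maps are also known to be asymptotically isometric as $N\to\infty$ (Zelditch, 2009; Potash, 2013), but that is an infinitesimal statement. Pointwise estimates of $K$ (Hörmander, 1968; Canzani and Hanin, 2015) have errors that can exceed the tail on which the classifier depends. We use a mean-square estimate, of a type due to Lapointe, Polterovich and Safarov (2009), and bound the average distance to a neighbor. This gives the oracle rate for all $N$, with no curvature or non-focality condition and no logarithmic loss. In least squares on eigenvectors, by contrast, $N$ must be tuned to the smoothness (Green et al., 2021).

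2. **Sharp thresholds for Euclidean distance.** The failure is an instance of hubness (Radovanović et al., 2010). The closest precedent we know is the degeneration of commute distance (von Luxburg et al., 2014). Normalizing spectral features is also an old idea (Ng et al., 2002). To our knowledge, the thresholds above and the uniform guarantee after normalization are new.

3. **Learned representations.** We prove the first and third rows of the table for the algorithm itself. The dimension may grow, the spectrum may have multiplicities, and polynomially many samples and views suffice.

## 2 Spectral Representations and Normalization

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal L$, with real eigenfunctions $\eta_j$ orthonormal in $L^2(w\,d\phi)$. For $x=T(\phi,\psi)$ and a diffusion time $0\le l\le1$, define

$$
\Theta_{N,l}(x)=\big(e^{-l\lambda_j}\eta_j(\phi)\big)_{j=0}^N,\qquad
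\bar\Theta_{N,l}(x)=\frac{\Theta_{N,l}(x)}{\|\Theta_{N,l}(x)\|}.
$$

The case $l=0$ is Laplacian eigenmaps, and $l>0$ gives diffusion maps. These are $\Theta_1$ and $\Theta_2$ in Wang (2022), with the constant coordinate $\eta_0$ added. This coordinate does not affect Euclidean distances, and it ensures that normalization loses no information. Nearest neighbors under $\bar\Theta_{N,l}$ are those of largest cosine similarity under $\Theta_{N,l}$.

Let $N_0$ be the smallest $N$ for which $(\eta_1,\ldots,\eta_N)$ is a smooth embedding of $\mathcal N_s$. It is finite because finite sums of eigenfunctions are dense in $C^1$.

## 3 Consequences for Downstream Analysis

We observe $s$ independent copies of $(X,Y)$, where $X=T(\phi,\psi)$ and $Y\in\{-1,1\}$. Given a representation $\Theta$ and $1\le k\le s$, the classifier takes a majority vote among the $k$ nearest labeled representations. Distance ties are broken at random. We write $\mathcal R(\Theta)$ for its expected misclassification probability minus the Bayes risk.

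**Assumption 1.**

1. The law $\mu$ of $\phi$ has a density bounded above and away from zero.
2. $\mathbb P(Y=1\mid X)=\gamma(\phi)$, where $|\gamma(\phi)-\gamma(\phi')|\le L\,d_{\mathcal N_s}(\phi,\phi')^\alpha$ and $0<\alpha\le1$.
3. For some $\beta\ge0$, $\mu(0<|\gamma-1/2|\le u)\le C_0u^\beta$ for all $u>0$.

Our benchmark is the usual bound for $k$-NN with $\phi$ observed,

$$
\Delta_{s,k}=\left(k^{-1/2}+(k/s)^{\alpha/d_s}\right)^{1+\beta}.
$$

For $k\asymp s^{2\alpha/(2\alpha+d_s)}$ it is of order $s^{-\alpha(1+\beta)/(2\alpha+d_s)}$. We call this the oracle rate. It is the minimax rate in Euclidean dimension $d_s$ when $\alpha\beta\le d_s$ (Audibert and Tsybakov, 2007).

Positive constants $c,C$ may depend on the model, the constants in the assumptions, and $\eta_1,\ldots,\eta_{N_0}$. They never depend on sample sizes or tuning parameters.

### 3.1 Infinite Samples

We first suppose that the eigenfunctions are known.

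**Theorem 1.** *Under Assumption 1, there is a constant $C$ such that*

$$
\mathcal R(\bar\Theta_{N,l})\le C\Delta_{s,k}\qquad\text{for all } N\ge N_0,\quad 0\le l\le1,\quad 1\le k\le s.
$$

There is no relation between $N$ and $s$ in this theorem. When $l=0$ and $N\to\infty$, the normalized representations of distinct latent points become orthogonal, yet the ordering of their vanishing inner products still gives the oracle rate. Some neighbors may be far from the test point. The proof shows that their proportion is $O((k/s)^{1/d_s})$, which a Lipschitz regression function can absorb.

Without normalization, the relevant quantity is the oscillation of the squared norm,

$$
\omega_N=\frac1N\left(\max_x\|\Theta_{N,0}(x)\|^2-\min_x\|\Theta_{N,0}(x)\|^2\right).
$$

**Theorem 2.** *Under Assumption 1, $\mathcal R(\Theta_{N,0})\le C\Delta_{s,k}$ whenever $N\ge N_0$ and*

$$
\omega_N\le c\,(Nk/s)^{-(d_s+1)/(2d_s)}.
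$$

*In particular, the bound holds if $N_0\le N\le cs/k$. When $w=1$ and $d_s\ge2$, it holds if*

$$
N_0\le N\le c\,(s/k)^{(d_s+1)/(d_s-1)}.
$$

The next theorem shows that neither range can be enlarged beyond a constant factor. By the *standard order* of spherical harmonics we mean the order by degree, and within a degree by angular momentum about the north pole.

**Theorem 3.** *Let $\mu$ satisfy Assumption 1.1, and let $0<\alpha\le1$ and $0\le\beta\le1/\alpha$. In each case below, there is a fixed $\gamma$ satisfying Assumption 1 for some $C_0$ such that $\mathcal R(\Theta_{N,l})\ge c$.*

*(a) The weight $w$ is nonconstant, $l=0$, and $N\ge Cs/k$.*

*(b) $w=1$, $l=0$, $d_s\ge2$, $N\ge C(s/k)^{(d_s+1)/(d_s-1)}$, and one of the following holds.*

- *(i) $\mathcal N_s$ is the round sphere with the standard order, and the omitted fraction of the last eigenspace lies in $[\delta,1-\delta]$ for a fixed $\delta>0$.*
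- *(ii) $\mathcal N_s$ is a fixed manifold constructed in Section S2.3, and $N$ belongs to a fixed infinite set of indices with $\lambda_N<\lambda_{N+1}$.*

*(c) $w=1$, the scalar curvature is nonconstant, $0<l\le c$, $l\lambda_N\ge2\log(1/l)$, and $(l\log(1/l))^{d_s/2}\le ck/s$.*

Part (b)(ii) shows that the threshold does not come from a choice of basis within an eigenspace. Some restriction on the manifold or on $N$ is necessary in (b), since $\omega_N=0$ on a homogeneous manifold whenever $\lambda_N<\lambda_{N+1}$.

Retuning $k$ only postpones the failure. The function $\gamma$ in the proof also gives $\mathcal R\ge c4^{-k}$, so consistency requires $k\to\infty$. Theorems 2 and 3 therefore determine, for $N\ge N_0$, when some sequence $k=k(s)$ is consistent for every admissible $\gamma$. The condition is $N=o(s)$ in the setting of (a), and $N=o(s^{(d_s+1)/(d_s-1)})$ in the settings of (b).

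Part (c) shows that diffusion weights can be harmful. As $s/k\to\infty$, its conditions can be met with $N\asymp(s/k)\log^{d_s}(s/k)$. For this $N$, Theorem 2 applies to the same eigenfunctions without weights.

### 3.2 Finite Samples

Now let $Z_1,\ldots,Z_m$ be independent unlabeled samples with $n$ views each, where $m\ge2$. Put $W_{ii'}=W(Z_i,Z_{i'})$, and let $D$ be the degree matrix. Algorithm 1 of Wang (2022) solves $W\vec\eta_j=\hat\kappa_jD\vec\eta_j$, with $1=\hat\kappa_0\ge\hat\kappa_1\ge\cdots$. We take the eigenvectors to be $D$-orthonormal and use the Nyström extension

$$
\hat\eta_j(Z)=\frac{\sum_iW(Z,Z_i)\,[\vec\eta_j]_i}{\hat\kappa_j\sum_iW(Z,Z_i)},\qquad
\hat\Theta_N(Z)=\big(\hat\eta_j(Z)\big)_{j=0}^N .
$$

**Assumption 2.**

1. The unlabeled data are independent of the labeled and test data, and their latent density $f_s$ is smooth and positive.
2. Every unlabeled, labeled and test sample has $n$ views. Given $\phi$, they are independent, uniform on the fiber, and independent of the label.
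3. For a sufficiently small constant $c$, we have $t\le c(Ns)^{-8}$ and $\min(m,n)\ge t^{-(5d+7)}\log m$.

**Theorem 4.** *Under Assumptions 1 and 2, there is a constant $N_1$ such that the following hold for all $N\ge N_1$. The risk is averaged over all samples and views.*

*(a) $\mathcal R(\hat\Theta_N/\|\hat\Theta_N\|)\le C\Delta_{s,k}$.*

*(b) $\mathcal R(\hat\Theta_N)\le C\Delta_{s,k}$ if $N\le cs/k$.*

*(c) If $f_s$ is nonconstant and $\alpha\beta\le1$, there is a fixed $\gamma$ as in Theorem 3 for which $\mathcal R(\hat\Theta_N)\ge c$ whenever $N\ge Cs/k$.*

Thus more unlabeled data cannot repair the Euclidean classifier, whereas normalizing the same output does. The exponents in Assumption 2.3 are crude, and we do not claim that they are sharp.

## 4 Concluding Remarks

Once the eigenfunctions embed the latent manifold, adding more of them can spoil the $k$-NN bound only through variation in the length of the representation. After normalization, neither the dimension nor the diffusion time has to be matched to the downstream task.

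We have not determined the Euclidean threshold on a generic manifold with $w=1$, where it may exceed the worst-case value. The smallest unlabeled sample size for Theorem 4 is also open. Our results concern the spectral algorithm and do not cover its neural network formulation.

---

# Supplement

## S1 Notions in Spectral Geometry

Throughout, $p=d_s$, $r=d_{\mathcal N_s}(\phi,\phi')$, $\nu_j=\sqrt{\lambda_j}$, $\nu=\nu_N$ and $\sigma=2l$. We regard $\Theta=\Theta_{N,l}$ as a function of $\phi$. The norm $\|\cdot\|_2$ is that of $L^2(w\,d\phi)$, which is equivalent to that of $L^2(\mu)$. Define the kernels

$$
K=\sum_{j\le N}e^{-\sigma\lambda_j}\eta_j\otimes\eta_j,\qquad K_N=\sum_{j\le N}\eta_j\otimes\eta_j,
$$

$$
E_\tau=\sum_{\nu_j\le\tau}\eta_j\otimes\eta_j,\qquad H_u=\sum_je^{-u\lambda_j}\eta_j\otimes\eta_j,
$$

and the scales

$$
\Lambda=\min(\nu,\sigma^{-1/2}),\qquad r_0=\max(1/\nu,\sigma\nu),\qquad \mathsf e(r)=\nu^{(p-1)/2}r^{-(p+1)/2}.
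$$

Multiplication by $\sqrt w$ conjugates $\mathcal L$ to the Laplacian plus a smooth potential. We use three classical facts about such operators.

**Local Weyl law** (Hörmander, 1968). Let $c_p$ be $(2\pi)^{-p}$ times the volume of the unit ball. Uniformly in $\phi$,

$$
E_\tau(\phi,\phi)=c_p\tau^p/w(\phi)+O\big((1+\tau)^{p-1}\big).
$$

Consequently $\nu\asymp N^{1/p}$, $E_\tau(\phi,\phi)\asymp(1+\tau)^p$, and

$$
\sum_{|\nu_j-\tau|\le1}\eta_j(\phi)^2\le C(1+\tau)^{p-1},\qquad K_N(\phi,\phi)=\frac{c_p\nu^p}{w(\phi)}+O(\nu^{p-1}).\tag{S.1}
$$

**Heat kernel estimates** (Li and Yau, 1986; Berline et al., 1992; Grigor'yan, 2009). For bounded $u>0$ and fixed $i\ge0$,

$$
H_u\ge cu^{-p/2}e^{-Cr^2/u},\qquad |\nabla_\phi^iH_u|\le Cu^{-(p+i)/2}e^{-cr^2/u}.\tag{S.2}
$$

Moreover,

$$
w(\phi')H_u(\phi,\phi')=(4\pi u)^{-p/2}e^{-r^2/4u}(1+O(r+u))+O(u).
$$

When $w=1$, we also have $H_u(\phi,\phi)=(4\pi u)^{-p/2}(1+u\operatorname{Scal}(\phi)/6+O(u^2))$. By Cauchy–Schwarz, for $\sigma>0$,

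$$
|K-H_\sigma|\le e^{-\sigma\nu^2/2}\max_\phi H_{\sigma/2}(\phi,\phi)\le C\sigma^{-p/2}e^{-\sigma\nu^2/2}.\tag{S.3}
$$

**Hadamard parametrix** (Hörmander, 1985, Sections 17.4–17.5). For an even function $g$, put

$$
\mathcal F[g](r)=(2\pi)^{-p}\int_{\mathbb R^p}e^{\mathrm ir\xi_1}g(|\xi|)\,d\xi,\qquad \mathsf Dg(u)=-\frac{g'(u)}{2u}.
$$

The kernel of $\cos(y\sqrt{\mathcal L})$ is supported in $\{r\le|y|\}$. There are $\epsilon_0>0$ and an integer $I$ such that, for $|y|\le\epsilon_0$ and $r\le2\epsilon_0$, it equals, as a distribution,

$$
\sum_{i=0}^Ia_i(\phi,\phi')\,\mathcal F[\mathsf D^i\cos(y\,\cdot)](r)+Q(y,\phi,\phi').\tag{S.4}
$$

Here the $a_i$ are smooth, $a_0(\phi,\phi)=1/w(\phi)$, and $Q$ is $C^1$.

## S2 Proof

A *score* $S(\phi,\phi')$ ranks the candidates $\phi'$, with larger values meaning nearer neighbors. We say that it *localizes at scale $h$* if, for every $\phi$, some superlevel set $U=\{S(\phi,\cdot)\ge\theta\}$ satisfies

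$$
\mu(U)\ge\min(h^p,1),\qquad \int_Ur\,d\mu(\phi')\le Ch^{p+1}.\tag{S.5}
$$

Taking $U=\mathcal N_s$ handles all $h\ge h_0$, for any constant $h_0>0$. Localization at a scale $h'\in[h,Ch]$ implies localization at $h$. By Lemma 1, localization at $h=(2k/s)^{1/p}$ gives $\mathcal R\le C\Delta_{s,k}$. The lemmas are collected in Section S2.5.

### S2.1 Proof of Theorem 1

We prove localization at every $h\le h_0$, for a small constant $h_0$. By Lemma 3, $K(\phi',\phi')\asymp\Lambda^p$. Cosine similarity therefore gives the same ranking as

$$
g(\phi')K(\phi,\phi'),\qquad g(\phi')=\Lambda^{p/2}K(\phi',\phi')^{-1/2}\in[c,C].
$$

Fix $C_1$ such that $\mu(r\le C_1h)\ge h^p$ for all $h\le h_0$.

**Step 1: $h\le c/\Lambda$.** Suppose, by symmetry, that $b=\|\Theta(\phi)\|/\|\Theta(\phi')\|\le1$. Then

$$
\|\bar\Theta(\phi)-\bar\Theta(\phi')\|=\frac{\|\Theta(\phi)-b\Theta(\phi')\|}{\|\Theta(\phi)\|}\le\frac{2\|\Theta(\phi)-\Theta(\phi')\|}{\|\Theta(\phi)\|}.
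$$

Lemma 3 places this distance between $c\min(1,\Lambda r)$ and $C\Lambda r$. Let $U$ be the set where it is at most $C\Lambda C_1h$. Then $U$ contains $\{r\le C_1h\}$. If $\Lambda h$ is small enough, $U$ is contained in $\{r\le Ch\}$. This proves (S.5).

**Step 2: $\sigma\nu^2>1$ and $\sqrt\sigma\le h\le c_2\sigma\nu$.** Since $h^2/\sigma\ge1$, (S.2) gives a constant $C_2$ such that

$$
H_\sigma\ge2\theta\quad\text{on }\{r\le C_1h\},\qquad \theta=\sigma^{-p/2}e^{-C_2h^2/\sigma}.
$$

We have $\sigma\nu^2\ge c_2^{-2}h^2/\sigma$. By (S.3), choosing $c_2$ small makes $|K-H_\sigma|$ an arbitrarily small multiple of $\theta$. Hence $U=\{gK\ge\theta\min g\}$ contains $\{r\le C_1h\}$ and is contained in $\{H_\sigma\ge c\theta\}$. By (S.2), the latter set lies in $\{r\le Ch\}$. This proves (S.5).

**Step 3: $h\ge Ar_0$.** Take $A\ge4\pi$ large. Lemma 4 gives, for $r\ge Ar_0$,

$$
e^{\sigma\nu^2}K(\phi,\phi')=\frac{b_p}{w(\phi)}\mathsf e(r)\left[\cos\left(\nu r-\tfrac{(p+1)\pi}4\right)+\varepsilon(\phi,\phi')\right]+R_\phi(\phi'),\tag{S.6}
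$$

where $b_p>0$, $|\varepsilon|\le1/4$ and $\|R_\phi\|_2^2\le C\nu^{p-1}$. For each fixed $a>0$, Chebyshev's inequality yields

$$
\mu\big(|R_\phi|>a\,\mathsf e(h)\big)\le Ca^{-2}h^{p+1}.\tag{S.7}
$$

The frequency $\nu$ has cancelled. This is why the result is uniform in $N$.

Let $G$ be the set where $C_3h\le r\le2C_3h$ and the cosine in (S.6) is at least $1/2$, with $C_3\ge1$. Since $\nu h\ge4\pi$, at least one sixth of the radii in this interval qualify. In polar coordinates, $\mu(G)\ge c(C_3h)^p\ge2h^p$, provided that $C_3$ is large and $h_0$ is small.

On $G$, the first term of (S.6) is at least $2a\,\mathsf e(h)$ for a constant $a>0$. Define

$$
U=\big\{g\,e^{\sigma\nu^2}K(\phi,\cdot)\ge a\,\mathsf e(h)\min g\big\}.
$$

By (S.7), $\mu(U)\ge2h^p-Ch^{p+1}\ge h^p$ when $h_0$ is small. Since $\mathsf e(r)/\mathsf e(h)=(h/r)^{(p+1)/2}$, we also have

$$
U\subset\{r\le Ch\}\cup\{|R_\phi|>c\,\mathsf e(h)\}.
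$$

The integral of $r$ over each set on the right is $O(h^{p+1})$. This proves (S.5).

**Step 4: the remaining scales.** If $\sigma\nu^2\le1$, then $r_0=1/\Lambda$, so Steps 1 and 3 omit only an interval whose endpoints have bounded ratio. If $\sigma\nu^2>1$, then $1/\Lambda=\sqrt\sigma$ and $r_0=\sigma\nu$, so the intervals omitted by Steps 1–3 again have bounded ratio. In either case, an omitted $h$ can be increased by a bounded factor until it is covered or exceeds $h_0$. Lemma 1 completes the proof. ∎

### S2.2 Proof of Theorem 2

Here $\sigma=0$. Put $h=(2k/s)^{1/p}$. If $h\le c/\nu$, Step 1 above applies directly to the distance $\nu^{-p/2}\|\Theta(\phi)-\Theta(\phi')\|$.

Otherwise put $h'=\max(h,A/\nu)\le Ch$. We may assume that $h'\le h_0$. Euclidean distance gives the same ranking as

$$
K(\phi,\phi')-\tfrac12\Big(K(\phi',\phi')-\min_zK(z,z)\Big).
$$

This differs from $K$ by at most $N\omega_N/2$. Since $\mathsf e(h')\asymp N(Nk/s)^{-(p+1)/(2p)}$, the hypothesis makes the difference at most $a\,\mathsf e(h')/4$, where $a$ is the constant of Step 3. Both conclusions of that step then hold at scale $h'$ for the superlevel set at height $a\,\mathsf e(h')/2$. Lemma 1 gives the risk bound.

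Finally, (S.1) gives $\omega_N\le C$ in general and $\omega_N\le CN^{-1/p}$ when $w=1$. Substitution gives the two stated ranges. ∎

### S2.3 Proof of Theorem 3

We apply Lemma 2. It requires a fixed ball on which the squared norm exceeds, by some amount $\Gamma$, its values on a set of mass at least $c$. It also requires $\mu(|K(\phi,\cdot)|\ge\Gamma/4)\le ck/s$. When $\sigma=0$, Lemma 4 and Chebyshev's inequality give

$$
\mu\big(|K(\phi,\cdot)|\ge\Gamma/4\big)\le C\left(\frac{\nu^{p-1}}{\Gamma^2}\right)^{p/(p+1)}+C\frac{\nu^{p-1}}{\Gamma^2}.\tag{S.8}
$$

**Part (a).** Compare a ball around a minimum of $w$ with a ball around a maximum. By (S.1), we can take $\Gamma=c\nu^p$ for large $N$. The bound (S.8) is then $C/N$, as required.

**Part (b).** It suffices to obtain $\Gamma=c\nu^{p-1}$, for then (S.8) is at most $CN^{-(p-1)/(p+1)}$.

We first record a property of the space $\mathcal H_\ell$ of harmonics of degree $\ell$ on $S^p$. Let $\vartheta$ be the distance from the north pole. Separation of variables gives $\mathcal H_\ell=\bigoplus_{j=0}^\ell\mathcal H_{\ell,j}$. An element of $\mathcal H_{\ell,j}$ is $(\sin\vartheta)^j$ times a polynomial in $\cos\vartheta$ times a harmonic of degree $j$ on $S^{p-1}$.

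For $0<\epsilon<1$, put $V_\ell=\bigoplus_{j\ge\epsilon\ell}\mathcal H_{\ell,j}$. Counting dimensions gives

$$
\dim\mathcal H_\ell\sim pc_p\operatorname{Vol}(S^p)\,\ell^{p-1},\qquad \dim V_\ell/\dim\mathcal H_\ell\to1-\epsilon^{p-1}.
$$

On a great circle through the pole, a unit vector $F\in V_\ell$ is a trigonometric polynomial of degree at most $\ell$. It vanishes at the pole to order at least $j_0=\lceil\epsilon\ell\rceil$. Bernstein's inequality and Taylor's formula therefore give

$$
|F|\le\|F\|_\infty\frac{(\ell\vartheta)^{j_0}}{j_0!}\le C\ell^{(p-1)/2}2^{-\epsilon\ell}\qquad\text{for }\vartheta\le\vartheta_0:=\frac{\epsilon}{2e}.\tag{S.9}
$$

*Case (i).* Take $\epsilon=\delta/2$. For large $\ell$, every omitted harmonic of the last eigenspace belongs to $V_\ell$. Let $J$ be the sum of their squares. By the addition formula, $K(\phi,\phi)+J(\phi)$ is constant, and

$$
0\le J\le J_0:=\dim\mathcal H_\ell/\operatorname{Vol}(S^p).
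$$

The mean of $J$ is at least $\delta J_0$, so $J\ge\delta J_0/2$ on a fraction at least $\delta/2$ of the sphere. On the cap $\{\vartheta\le\vartheta_0\}$, (S.9) gives $J=o(1)$. We can thus take $\Gamma=\delta J_0/4\asymp\nu^{p-1}$.

*Case (ii).* Take $\epsilon=1/10$. Change the round metric inside the cap $\{\vartheta<\vartheta_0/4\}$ so that the cap contains a Euclidean ball of radius $R+1$. Here $R\ge1$ will depend only on $p$. Let $B$ be the concentric unit ball, and let $\mathcal S$ be the unchanged complement of the cap. Write $v_\ell=pc_p\ell^{p-1}$.

*Step 1: the squared norm on $B$.* We use the standard Fourier Tauberian argument (see Safarov, 2001). Let $\phi\in B$. By finite propagation speed,

$$
\sum_jg(\nu_j)\eta_j(\phi)^2=\mathcal F[g](0)
$$

for every even Schwartz function $g$ with $\hat g$ supported in $(-R,R)$. Fix an even Schwartz function $\chi\ge0$, positive on $[-1,1]$, with integral one and $\hat\chi$ supported in $(-1,1)$. The choice $g(u)=\chi(R(u-\tau))+\chi(R(u+\tau))$ gives

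$$
\sum_{|\nu_j-\tau|\le1/R}\eta_j(\phi)^2\le C_pR^{-1}(1+\tau)^{p-1}.
$$

Next take $g=\mathbf 1_{[-\tau,\tau]}*R\chi(R\,\cdot)$. For $u\ge0$, it differs from the indicator by $O((1+R|u-\tau|)^{-p-1})$. Summing over intervals of length $1/R$ gives

$$
|E_\tau(\phi,\phi)-c_p\tau^p|\le C_pR^{-1}(1+\tau)^{p-1},\qquad\phi\in B.\tag{S.10}
$$

The constant $C_p$ depends only on $p$. Fix $R$ so that $C_p/R\le pc_p/40$.

*Step 2: jumps on $\mathcal S$.* Multiply $V_\ell$ by a smooth cutoff that vanishes for $\vartheta\le\vartheta_0/3$ and equals one for $\vartheta\ge\vartheta_0/2$. For large $\ell$, (S.9) and interior elliptic estimates show that the resulting space has the same dimension. Its elements are supported in $\mathcal S$ and satisfy

$$
\|(\mathcal L-\ell(\ell+p-1))F\|_2\le e^{-c\ell}\|F\|_2.
$$

Put $\tau_\ell=\sqrt{\ell(\ell+p-1)}-1/\ell$, and let $\Pi$ project onto the frequencies in $(\tau_\ell,\tau_\ell+2/\ell]$. Then $\|\Pi F\|_2\ge(1-o(1))\|F\|_2$ on this space. Summing over an orthonormal basis of it gives

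$$
\int_{\mathcal S}\Pi(\phi,\phi)\,d\phi=\operatorname{tr}(\mathbf 1_{\mathcal S}\Pi\mathbf 1_{\mathcal S})\ge(1-o(1))\dim V_\ell\ge(0.9-o(1))\,v_\ell\operatorname{Vol}(\mathcal S).
$$

*Step 3: short vectors in $\mathcal S$.* Let $\varrho(\tau)$ be the average of $E_\tau(\phi,\phi)-c_p\tau^p$ over $\mathcal S$. We claim that $\varrho(\tau_\ell)<-0.2v_\ell$ for infinitely many $\ell$.

Suppose not. Step 2 and the monotonicity of $E_\tau(\phi,\phi)$ give

$$
\varrho(\tau)\ge\big(0.7-(\tau-\tau_\ell)-o(1)\big)v_\ell\qquad\text{on }[\tau_\ell+2/\ell,\tau_{\ell+1}].
$$

Since $\tau_{\ell+1}-\tau_\ell\to1$ and $|\varrho(\tau)|\le C(1+\tau)^{p-1}$, it follows that $\int_{\tau_\ell}^{\tau_{\ell+1}}\varrho\ge0.1v_\ell$ for large $\ell$. In the next integral, freezing the weight on each of these intervals costs $O(u^{1-p/2})$ in total. Thus, as $u\to0$,

$$
\int_0^\infty\varrho(\tau)\,2u\tau e^{-u\tau^2}d\tau\ge cu^{(1-p)/2}-Cu^{1-p/2}.
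$$

The left side is the average of $H_u(\phi,\phi)-(4\pi u)^{-p/2}$ over $\mathcal S$, which is $O(u^{1-p/2})$. This contradiction proves the claim.

For such an $\ell$, let $N$ be the last index with $\nu_N\le\tau_\ell$. Then $\lambda_N<\lambda_{N+1}$ and $K=E_{\tau_\ell}$. Since the Weyl remainder is $O(v_\ell)$ everywhere, the claim implies that $K(\phi,\phi)\le c_p\tau_\ell^p-0.1v_\ell$ on a set of mass at least $c$. On $B$, (S.10) gives $K(\phi,\phi)\ge c_p\tau_\ell^p-0.05v_\ell$ for large $\ell$. We can take $\Gamma=0.05v_\ell\asymp\nu^{p-1}$.

**Part (c).** By (S.3), $|K-H_\sigma|\le C\sigma^{2-p/2}$. Compare balls around a maximum and a minimum of the scalar curvature. The diagonal heat expansion gives $\Gamma=c\sigma^{1-p/2}$. By (S.2), the set where $|K(\phi,\cdot)|\ge\Gamma/4$ lies in $\{r^2\le C\sigma\log(1/\sigma)\}$. Its mass is at most $C(l\log(1/l))^{p/2}$, so Lemma 2 applies. ∎

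### S2.4 Proof of Theorem 4

Set $w=f_s^2$. We compare the population kernel with the heat semigroup, as in Dunson et al. (2021), and handle sampling through covariance operators, as in Rosasco et al. (2010).

**Step 1: two spectral gaps.** By (S.1), there are $O(\nu^{p-1})$ frequencies in $[\nu-1,\nu+1]$. Each of $(\nu-1,\nu)$ and $(\nu,\nu+1)$ therefore contains a frequency-free interval of length $c\nu^{1-p}$. Let $N_-$ and $N_+$ be the last indices below these intervals. For large $N_1$, we have $N_0\le N_-<N\le N_+$ and $N_\pm\asymp N$.

**Step 2: the population operator.** Multiply the Gaussian kernel by $\operatorname{Vol}(\mathcal N_v)(\pi t)^{-d/2}$, which does not affect the classifiers. In its reproducing kernel Hilbert space, let $v(Z)$ be the average feature vector of the views, and put $v_\phi=\mathbb E[v(Z)\mid\phi]$. Thus $W(Z,Z')=\langle v(Z),v(Z')\rangle$. Define

$$
q(\phi)=\int\langle v_\phi,v_{\phi'}\rangle f_s(\phi')\,d\phi',\qquad
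Pg(\phi)=\frac1{q(\phi)}\int\langle v_\phi,v_{\phi'}\rangle g(\phi')f_s(\phi')\,d\phi'.
$$

The Gaussian kernel expansion (Coifman and Lafon, 2006) states that, for a smooth function $a$ on $\mathcal M$,

$$
(\pi t)^{-d/2}\int_{\mathcal M}e^{-\|x-y\|^2/t}F(y)\,dy=F(x)+\tfrac t4(\operatorname{div}\nabla F+aF)(x)+O(t^2\|F\|_{C^4}).
$$

Apply it to the lifts of $gf_s$ and $f_s$, average over the fiber, and divide. The terms involving $a$ cancel. We obtain

$$
q=f_s+O(t),\qquad Pg=g-\tfrac t4\mathcal Lg+O(t^2\|g\|_{C^4}).
$$

Hence $\mathsf S=e^{-t\mathcal L/4}$ satisfies $\|(P-\mathsf S)g\|_\infty\le Ct^2\|g\|_{C^4}$.

We also have $\|P-\mathsf S\|_{\infty\to\infty}\le C\sqrt t$. Indeed, both transition measures are within $O(\sqrt t)$ in total variation of $(\pi t)^{-p/2}e^{-r^2/t}d\phi'$. For $\mathsf S$, this follows from the heat expansion. For $P$, integrate over the fibers using

$$
\|x-y\|\ge c\,d_{\mathcal M},\qquad \|x-y\|^2=d_{\mathcal M}^2+O(d_{\mathcal M}^4),\qquad d_{\mathcal M}^2=r^2+d_{\mathcal N_v}^2,
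$$

together with $f_s(\phi')/q(\phi)=1+O(r+t)$.

Put $M=\lceil1/(t\nu^2)\rceil$. By (S.2), $\|\mathsf S^ig\|_{C^4}\le C(it)^{-2}\|g\|_\infty$ for $1\le i\le M$. Both operators contract $L^\infty$, so

$$
\|P^M-\mathsf S^M\|_{\infty\to\infty}\le\sum_{i=0}^{M-1}\|(P-\mathsf S)\mathsf S^i\|_{\infty\to\infty}\le C\sum_{i\ge0}\min(\sqrt t,i^{-2})\le Ct^{1/4}.
$$

The operator $P$ is positive semidefinite on $L^2(qf_s\,d\phi)$. Write $1=\kappa_0\ge\kappa_1\ge\cdots$ for its eigenvalues. Then

$$
\mathsf A=(q/f_s)^{1/2}P^M(q/f_s)^{-1/2}\qquad\text{and}\qquad \mathsf B=\mathsf S^M
$$

are self-adjoint on $L^2(w\,d\phi)$. Their difference has norm at most $\epsilon=Ct^{1/4}$ on $L^\infty$, and hence on $L^2$ by Schur's test.

**Step 3: spectral projections.** Fix $N'\in\{N_-,N_+\}$. Since $Mt\asymp\nu^{-2}$, the eigenvalue of $\mathsf B$ with index $N'$ is at least $c$ and is followed by a gap of at least $c/N$. By Assumption 2.3, the same holds for $\mathsf A$. In particular,

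$$
\kappa_{N'}\ge c,\qquad \kappa_{N'}-\kappa_{N'+1}\ge c/(NM)\ge t^2.\tag{S.11}
$$

Let $\Pi_{\mathsf A}$ and $\Pi_{\mathsf B}$ project onto the eigenvectors with indices at most $N'$. The Davis–Kahan theorem gives $\|\Pi_{\mathsf A}-\Pi_{\mathsf B}\|_{2\to2}\le CN\epsilon$. By (S.1) and (S.2), both $\mathsf B$ and $\Pi_{\mathsf B}$ have $2\to\infty$ norm at most $C\sqrt N$.

Write $\Pi_{\mathsf A}=\mathsf A\Pi_{\mathsf A}\mathsf J$, where $\mathsf J$ inverts $\mathsf A$ on the range of $\Pi_{\mathsf A}$ and $\|\mathsf J\|_{2\to2}\le C$. Splitting $\mathsf A=\mathsf B+(\mathsf A-\mathsf B)$ gives

$$
\|\Pi_{\mathsf A}\|_{2\to\infty}\le C\sqrt N+C\epsilon\|\Pi_{\mathsf A}\|_{2\to\infty}.
$$

This norm is finite, so it is at most $C\sqrt N$. Now use the identity

$$
\Pi_{\mathsf A}-\Pi_{\mathsf B}=(1-\Pi_{\mathsf B})(\mathsf A-\mathsf B)\Pi_{\mathsf A}\mathsf J+\mathsf B(1-\Pi_{\mathsf B})\Pi_{\mathsf A}\mathsf J-\Pi_{\mathsf B}(1-\Pi_{\mathsf A}).
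$$

Each term has $2\to\infty$ norm at most $CN^{3/2}\epsilon$. A projection kernel is the inner product of its rows, so the two kernels differ uniformly by at most $CN^2\epsilon$.

Let $K^t_{N'}$ be the corresponding kernel formed from the $L^2(qf_s\,d\phi)$-orthonormal eigenfunctions of $P$. Since $q/f_s=1+O(t)$, we have shown that

$$
\|K^t_{N'}-K_{N'}\|_\infty\le CN^2t^{1/4}.\tag{S.12}
$$

**Step 4: sampling error.** Put

$$
\hat q(Z)=\frac1m\sum_iW(Z,Z_i),\qquad
\hat\Sigma=\frac1m\sum_i\frac{v(Z_i)\otimes v(Z_i)}{\hat q(Z_i)},\qquad
\Sigma=\int\frac{v_\phi\otimes v_\phi}{q(\phi)}f_s(\phi)\,d\phi.
$$

The nonzero eigenvalues of $\hat\Sigma$ and $\Sigma$ are the $\hat\kappa_j$ and the $\kappa_j$. If $e_j$ are unit eigenvectors of $\hat\Sigma$, then $\hat\eta_j(Z)=\langle v(Z),e_j\rangle/(\hat\kappa_j^{1/2}\hat q(Z))$, up to a common scale factor that we discard. The eigenfunctions of $P$ have the analogous form.

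Set $\varepsilon=t^{2d+3}$, and call $Z$ *good* if $\|v(Z)-v_\phi\|\le\varepsilon$. Consider the event that all $m+s+1$ samples are good and that the unlabeled averages of $v_{\phi_i}$ and $v_{\phi_i}\otimes v_{\phi_i}/q(\phi_i)$ are within $\varepsilon$ of their means. We use the Hilbert–Schmidt norm for operators.

Feature vectors have norm $O(t^{-d/4})$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), each requirement fails with probability at most

$$
2\exp\big(-c\min(m,n)t^d\varepsilon^2\big)\le2m^{-c/t}.
$$

Since $m\ge s$, the total failure probability is at most $s^{-(1+\beta)/2}/2$. This is at most $\min(1,\Delta_{s,k})/2$.

On this event, $|\hat q(Z)-q(\phi)|\le Ct^{-d/4}\varepsilon$ for every good $Z$, and $\|\hat\Sigma-\Sigma\|_{\rm HS}\le Ct^{-3d/4}\varepsilon$. Let $\Phi(\kappa)$ equal $1/\kappa$ above the middle third of the gap (S.11), zero below it, and be linear in between. It is bounded and has Lipschitz constant $O(t^{-2})$, so

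$$
\|\Phi(\hat\Sigma)-\Phi(\Sigma)\|_{\rm HS}\le Ct^{-2}\|\hat\Sigma-\Sigma\|_{\rm HS}.
$$

The learned kernel is

$$
\hat K_{N'}(Z,Z'):=\langle\hat\Theta_{N'}(Z),\hat\Theta_{N'}(Z')\rangle=\frac{\langle v(Z),\Phi(\hat\Sigma)v(Z')\rangle}{\hat q(Z)\hat q(Z')}.
$$

It differs from $K^t_{N'}(\phi,\phi')$ by at most $Ct^{-2-5d/4}\varepsilon\le Ct$. With (S.12), this proves

$$
|\hat K_{N_\pm}(Z,Z')-K_{N_\pm}(\phi,\phi')|\le s^{-2}\qquad\text{for all good }Z,Z'.\tag{S.13}
$$

**Step 5: from $N_\pm$ to $N$.** Condition on the unlabeled data and on all labeled and test samples being good. The latter remain independent and identically distributed. Their latent density changes by a factor in $[1/2,2]$, and their regression function is still $\gamma(\phi)$.

Let $\Psi=(\hat\eta_j)_{N_-<j\le N_+}$. By (S.1) and (S.13), $\|\Psi(Z)\|^2\le C\nu^{p-1}$. The kernel $\langle\Psi(Z),\Psi(Z')\rangle$ differs by at most $2$ from the projection kernel $K_{N_+}-K_{N_-}$. Its integral operator therefore has bounded norm, and so does the second-moment matrix of $\Psi$. It follows that

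$$
\|\hat K_N(Z,\cdot)-\hat K_{N_-}(Z,\cdot)\|_2\le C\|\Psi(Z)\|.
$$

Together with (S.1) and (S.13), this gives

$$
\|\hat K_N(Z,\cdot)-K_N(\phi,\cdot)\|_2\le C\nu^{(p-1)/2},\qquad
\hat K_N(Z,Z)=\frac{c_p\nu^p}{w(\phi)}+O(\nu^{p-1}),
$$

where the $L^2$ norms use the conditional law. Hence Lemma 4 with $\sigma=0$ holds for $\hat K_N$.

Adding coordinates can only increase $\|\hat\Theta_N(Z)-b\hat\Theta_N(Z')\|$. Using $N_+$ for the upper bound and $N_-$ for the lower bound, (S.13) gives both distance estimates of Lemma 3 for $\hat\Theta_N$, with additive error $2/s$. For $h\ge(2k/s)^{1/p}$, this error is at most $2h$, so it changes only the constants in Step 1 of Section S2.1.

The proofs of Theorem 1 with $\sigma=0$, Theorem 2, and Theorem 3(a) now apply to the good samples. They give (a), (b) and (c), respectively. The probability bound in Step 4 removes the conditioning. ∎

### S2.5 Technical Lemmas and Proofs

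Lemmas 1 and 2 also hold, with the same proofs, when the score is a function of samples $Z$ satisfying $\mathbb P(Y=1\mid Z)=\gamma(\phi)$.

**Lemma 1.** *Under Assumption 1, a score that localizes at $h=(2k/s)^{1/p}$ gives $\mathcal R\le C\Delta_{s,k}$.*

*Proof.* We use the rank argument of Chaudhuri and Dasgupta (2014). Fix the test point. Let $V_i$ be the probability that a fresh sample precedes the $i$th labeled sample in the ranking, including the random tie-breaking. The $V_i$ are independent and uniform on $[0,1]$. Let $V$ be their $(k+1)$th smallest value, with $V=1$ if $k=s$.

Given $V$, the $k$ neighbors and their labels are independent draws from the sampling law conditioned on $V_i<V$. By Chernoff's inequality,

$$
\mathbb P\big(k/(2s)\le V\le2k/s\big)\ge1-2e^{-k/6}.\tag{S.14}
$$

On this event, the law of a neighbor has density at most $2s/k$ with respect to $\mu$. It is supported in every superlevel set of mass at least $\min(2k/s,1)$. By (S.5), the expected distance to a neighbor is at most $Ch$. Jensen's inequality then bounds the bias of the vote by $b=Ch^\alpha$.

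Let $\hat\gamma$ be the fraction of positive votes. Hoeffding's inequality gives

$$
\mathbb P(|\hat\gamma-\gamma(\phi)|\ge b+u)\le4e^{-ku^2/6},\qquad0\le u\le1.
$$

Put $\epsilon=b+k^{-1/2}$. Test points with $|\gamma-1/2|\le2\epsilon$ contribute at most $C\epsilon^{1+\beta}$ to the risk. For $j\ge1$, those with $2^j\epsilon<|\gamma-1/2|\le2^{j+1}\epsilon$ contribute at most $C(2^j\epsilon)^{1+\beta}\exp(-4^{j-1}/6)$. Summing proves the lemma. ∎

**Lemma 2.** *Fix a ball $B_0$ and $0<c_0\le1$, and suppose that $\alpha\beta\le1$. There is a function $\gamma$ satisfying Assumption 1 for some $C_0$, with the following property. Let $K$ be the inner-product kernel of any representation. Suppose that, for some $\Gamma>0$ and some set $G$ with $\mu(G)\ge c_0$,*

$$
\inf_{\phi\in B_0}K(\phi,\phi)\ge\sup_{\phi\in G}K(\phi,\phi)+\Gamma,\qquad
\sup_\phi\mu\big(|K(\phi,\cdot)|\ge\Gamma/4\big)\le\frac{c_0k}{8s}.
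$$

*Then Euclidean $k$-NN on this representation has excess risk at least $c$.*

*Proof.* Choose a small ball $B=B(\phi_*,2\rho)\subset B_0$ with $\mu(B)\le c_0/32$. Define

$$
g=\max\{1-d_{\mathcal N_s}(\cdot,\phi_*)/\rho,\,-1\},\qquad \gamma=\tfrac12+\epsilon\operatorname{sgn}(g)|g|^\alpha.
$$

For small $\epsilon\le1/4$, this function satisfies the Hölder condition. It satisfies the margin condition with exponent $1/\alpha\ge\beta$. Outside $B$, it equals $1/2-\epsilon$.

Fix a test point $\phi$. If $k/s\le c_0/4$, set

$$
U=\Big\{\phi':2K(\phi,\phi')-K(\phi',\phi')\ge-\sup_{z\in G}K(z,z)-\Gamma/2\Big\}.
$$

Outside the set $\{|K(\phi,\cdot)|\ge\Gamma/4\}$, every point of $G$ lies in $U$ and no point of $B$ does. Thus $\mu(U)\ge2k/s$ and $\mu(U\cap B)\le k/(8s)$. If $k/s>c_0/4$, take $U=\mathcal N_s$, which also satisfies the last inequality.

On the event (S.14), each neighbor therefore lies in $B$ with conditional probability at most $1/4$. Its label is positive with probability at most $1/2-\epsilon/2$. By Hoeffding's inequality, the classifier outputs $-1$ with probability at least $1/2$ once $k$ exceeds a constant. For every $k$, it does so with probability at least $4^{-k}$, since $\gamma\le3/4$. Integrating over $B(\phi_*,\rho/2)$, where $\gamma\ge1/2+\epsilon/2$, proves the lemma. ∎

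**Lemma 3.** *For $N\ge N_0$, $0\le\sigma\le2$ and $0\le b\le1$, we have $\|\Theta(\phi)\|\asymp\Lambda^{p/2}$ and*

$$
\|\Theta(\phi)-\Theta(\phi')\|\le C\Lambda^{p/2+1}r,\qquad
\|\Theta(\phi)-b\Theta(\phi')\|\ge c\Lambda^{p/2}\min(1,\Lambda r).
$$

*Proof.* For $j\le N$, we have $e^{-\sigma\lambda_j}\le e\cdot e^{-\lambda_j/\Lambda^2}$. By Parseval's identity and (S.2),

$$
\sum_je^{-u\lambda_j}|\nabla^i\eta_j|^2\le Cu^{-p/2-i},\qquad i=0,1.\tag{S.15}
$$

Taking $u=\Lambda^{-2}$ proves both upper bounds.

Put $\tau=\Lambda/2$. Every $\eta_j$ with $\nu_j\le\tau$ occurs in $\Theta$ with weight bounded below. This proves the lower bound on $\|\Theta(\phi)\|$. It also shows that every $g$ in the span of these eigenfunctions satisfies

$$
|g(\phi)-bg(\phi')|\le C\|g\|_2\,\|\Theta(\phi)-b\Theta(\phi')\|.\tag{S.16}
$$

Let $\epsilon=A/\tau$ for a large constant $A$. Suppose first that $\tau$ is so large that $4\epsilon$ is less than one and less than the injectivity radius. Continue a minimizing geodesic from $\phi'$ through $\phi$ for a further length $\epsilon$, and call the endpoint $\phi''$.

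Fix a smooth nonincreasing $\zeta$ that equals one near zero, vanishes on $[2,\infty)$, and has $\zeta'(1)<0$. Put $g_0=\zeta(d_{\mathcal N_s}(\cdot,\phi'')/\epsilon)$. Then

$$
g_0(\phi)=\zeta(1)>0,\qquad g_0(\phi)-g_0(\phi')=\zeta(1)-\zeta(1+r/\epsilon)\ge c\min(1,r/\epsilon).
$$

Let $g$ be the projection of $g_0$ onto the frequencies at most $\tau$, and fix an integer $a\ge p/4+1$. We have $\|\mathcal L^ag_0\|_2\le C\epsilon^{p/2-2a}$. Cauchy–Schwarz and a dyadic summation of (S.15) give, for $i=0,1$,

$$
|\nabla^i(g_0-g)|\le\Big(\sum_{\nu_j>\tau}\nu_j^{-4a}|\nabla^i\eta_j|^2\Big)^{1/2}\|\mathcal L^ag_0\|_2\le C\tau^iA^{-2}.
$$

Replacing $g_0$ by $g$ thus changes the value at $\phi$ by $O(A^{-2})$, and the increment by at most $CA^{-1}\min(1,r/\epsilon)$. For large $A$,

$$
g(\phi)-bg(\phi')=(1-b)g(\phi)+b\big(g(\phi)-g(\phi')\big)\ge c\min(1,r/\epsilon).
$$

Since $\|g\|_2\le C\epsilon^{p/2}$, (S.16) proves the claim.

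In the remaining case, $\Lambda$ is bounded. The constant coordinate bounds $\|\Theta(\phi)-b\Theta(\phi')\|$ below by $c(1-b)$. The embedding coordinates $1,\ldots,N_0$ bound it below by $cr-C(1-b)$. Together these give the lower bound $cr$. ∎

**Lemma 4.** *There are constants $A,b_p>0$ such that, for $N\ge1$, $0\le\sigma\le2$ and $r\ge Ar_0$,*

$$
e^{\sigma\nu^2}K(\phi,\phi')=\frac{b_p}{w(\phi)}\mathsf e(r)\left[\cos\left(\nu r-\tfrac{(p+1)\pi}4\right)+O(r_0/r)\right]+R_\phi(\phi'),
$$

*where $\|R_\phi\|_2\le C\nu^{(p-1)/2}$. When $\sigma=0$, we also have $|K|\le C\mathsf e(r)+|R_\phi|$ for all $r>0$.*

*Proof.* Write

$$
F_\tau(r)=\mathcal F[\mathbf 1_{[-\tau,\tau]}](r)=(2\pi)^{-p/2}(\tau/r)^{p/2}J_{p/2}(\tau r).
$$

The standard Bessel asymptotics give $|F_\nu(r)|\le C\mathsf e(r)$ for all $r>0$. For $\nu r\ge1$, they give

$$
F_\nu(r)=b_p\mathsf e(r)\left[\cos\left(\nu r-\tfrac{(p+1)\pi}4\right)+O\big(1/(\nu r)\big)\right].
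$$

By (S.1), $\|(K_N-E_\nu)(\phi,\cdot)\|_2\le C\nu^{(p-1)/2}$. Lemma 5 now proves the case $\sigma=0$.

For $\sigma>0$, put $\varpi(\tau)=2\sigma\tau e^{\sigma(\nu^2-\tau^2)}$. Comparing the coefficients of $\eta_j\otimes\eta_j$ gives

$$
e^{\sigma\nu^2}K=K_N+\int_0^\nu E_\tau\varpi\,d\tau=K_N+e^{\sigma\nu^2}H_\sigma-\int_\nu^\infty E_\tau\varpi\,d\tau.
$$

Use the first expression if $\sigma\nu^2\le1$, and the second otherwise. Let $\mathcal I$ be the corresponding interval of integration. For fixed $a\ge0$,

$$
\int_{\mathcal I}(1+\tau)^a\varpi\,d\tau\le C\nu^a.
$$

In the second case, this follows by substituting $u=\sigma(\tau^2-\nu^2)$, which gives $\tau^2\le\nu^2(1+u)$.

By Lemma 5 and Minkowski's inequality, we may replace $K_N$ and $E_\tau$ by $F_\nu/w(\phi)$ and $F_\tau/w(\phi)$. The total error is $O(\nu^{(p-1)/2})$ in $L^2$.

Next, $\tau F_\tau=\partial_\tau G_\tau$, where

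$$
G_\tau(r)=(2\pi)^{-p/2}(\tau/r)^{p/2+1}J_{p/2+1}(\tau r),\qquad |G_\tau(r)|\le C\tau^{(p+1)/2}r^{-(p+3)/2}.
$$

Integration by parts gives

$$
\Big|\int_{\mathcal I}F_\tau\varpi\,d\tau\Big|\le2\sigma|G_\nu|+2\sigma\int_{\mathcal I}|G_\tau|\varpi\,d\tau\le C\mathsf e(r)\frac{\sigma\nu}r.
$$

Finally, suppose that $\sigma\nu^2>1$ and $r\ge A\sigma\nu$ with $A$ large. By (S.2),

$$
e^{\sigma\nu^2}H_\sigma\le C\sigma^{-p/2}e^{-cr^2/\sigma}\le C\sigma^{-p/2}(\sigma/r^2)^{(p+3)/4}\le C\mathsf e(r)\frac{\sigma\nu}r.
$$

Both additional terms are $O(\mathsf e(r)r_0/r)$, as required. ∎

The last lemma is the mean-square estimate mentioned in Section 1.4; compare Lapointe, Polterovich and Safarov (2009) for $w=1$. We include a proof that covers general $w$.

**Lemma 5.** *Uniformly in $\phi$ and $\tau\ge0$,*

$$
\|E_\tau(\phi,\cdot)-F_\tau(r)/w(\phi)\|_2\le C(1+\tau)^{(p-1)/2}.
$$

*Proof.* Let $\chi$ be an even Schwartz function with integral one and $\hat\chi$ supported in $(-\epsilon_0,\epsilon_0)$. Put

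$$
g(u)=(\chi*\mathbf 1_{[-\tau,\tau]})(u)=\frac1\pi\int\hat\chi(y)\frac{\sin\tau y}y\cos(yu)\,dy.
$$

The function $g$ is even, and $g'(u)=\chi(u+\tau)-\chi(u-\tau)$. Hence, for $u\ge0$,

$$
|g(u)-\mathbf 1_{u\le\tau}|+\sum_{i=1}^I|\mathsf D^ig(u)|\le C(1+|u-\tau|)^{-p-1}.\tag{S.17}
$$

Call an error *negligible* if its $L^2$ norm in $\phi'$ is $O((1+\tau)^{(p-1)/2})$. By Parseval's identity, (S.1) and (S.17), the kernel of $g(\sqrt{\mathcal L})$ differs negligibly from $E_\tau$.

Integrating (S.4) shows that this kernel equals

$$
\mathbf 1_{r<\epsilon_0}\sum_{i=0}^Ia_i(\phi,\phi')\,\mathcal F[\mathsf D^ig](r)+O(1).
$$

The remainder is bounded because $Q(y)=Q(0)+O(|y|)$ and $g(0)$ is bounded. By Plancherel's theorem in normal coordinates and (S.17), the terms with $i\ge1$ are negligible. For the same reason, we may replace $\mathcal F[g]$ by $F_\tau$.

Finally, $|\mathbf 1_{r<\epsilon_0}a_0(\phi,\phi')-1/w(\phi)|\le Cr$ on $\mathcal N_s$, and

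$$
\|rF_\tau(r)\|_2^2\le C\tau^{p-1}\int_{\mathcal N_s}r^{1-p}\,d\phi'\le C\tau^{p-1}.
$$

Replacing the amplitude by $1/w(\phi)$ is therefore negligible as well. ∎
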